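# An Instance-Optimal Verifier for Randomized Privacy Accounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimate-Verify-Release (EVR) turns Monte Carlo estimates of a privacy parameter into a formal $(\varepsilon,\delta)$ guarantee. Its privacy theorem requires a verifier whose false positive rate is at most $\delta$. Certifying a mechanism whose true parameter is $(1-\gamma)\delta$ then takes order $\log(1/\delta)/(\gamma^2\delta)$ samples in the worst case. We obtain the same guarantee with $O(1/(\gamma\delta))$ expected samples. We replace the false positive condition by one that is necessary and sufficient, and we construct a verifier that meets it with equality. This verifier never rejects a mechanism whose estimator has mean at most $\delta$, and it needs neither $\gamma$ nor a variance bound. On every estimator with mean below $\delta$, its cost is optimal up to a factor of 9, with the optimal leading constant as $\gamma\to0$. A variant has finite expected cost on all inputs and a provably small rejection probability. We also give a noise calibration procedure whose cost is nearly linear, rather than quadratic, in the inverse accuracy.

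## 1 Introduction

Private training algorithms often have privacy curves that are easy to sample and hard to compute. Wang, Mahloujifar, Wu, Jia and Mittal [1] showed how to use such samples safely. In their EVR paradigm, a randomized verifier examines the mechanism, and the mechanism runs only if the verifier accepts. EVR and closely related confidence bounds now underlie the analysis of several batching and correlated-noise schemes for DP-SGD [2–6].

The main theorem of [1] says that EVR is $(\varepsilon,\delta)$-DP if every mechanism violating $(\varepsilon,\delta)$-DP is accepted with probability at most $\delta$. Later work sharpens the concentration bounds [2, 3] and adds noise calibration with a fallback mechanism [4]. To our knowledge, all of it still charges the failure probability of a confidence bound to $\delta$ in full. The resulting sampling cost remains a practical concern [6].

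**Motivation: a small violation needs only a small rejection probability.** A mechanism with true parameter $1.01\delta$ meets the target if it is withheld about 1% of the time. The existing theorem requires withholding it with probability $1-\delta$. These borderline mechanisms are also the hardest to detect, so they determine the sample size. *How many samples does the privacy guarantee itself require?*

We answer this question for verifiers that see a mechanism through samples. Our contributions are as follows.

**An exact privacy condition.** If the sampled estimator has mean $\mu$, the right requirement is to accept with probability at most $\delta/\mu$ (Theorem 2). This observation is elementary. The difficulty is to achieve it cheaply without knowing $\mu$.

**A queue-based verifier.** For samples in $[0,B]$ with unknown variance $V$, we give a verifier that accepts with probability exactly $\min\{1,\delta/\mu\}$. When $\mu=(1-\gamma)\delta$, its expected number of samples is at most

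$$\frac1{2-\gamma}\left(\frac{2B}{\delta}+\frac{V}{\gamma\delta^2}\right).$$

This is Theorem 3, our main result. Under the second-moment assumption of [1], we also save a factor of order $1/\gamma$ on all inputs and prove a rigorous false negative bound (Corollary 4).

**Matching lower bounds.** The displayed cost is optimal for each individual sample distribution. Any verifier that obeys the old condition, even a sequential one, pays order $V\log(1/\delta)/(\gamma\delta)^2$ (Theorem 6).

**Calibration without a verification step.** A random walk over candidate noise levels is private after any fixed number of steps and always releases an output. On regularly spaced candidates, it reaches accuracy $\eta$ with $\tilde O(B/(\eta\delta))$ samples (Theorem 7).

## 2 Privacy Verification: a Sequential Sampling Problem

**Symbols and notations.** Fix $\varepsilon\ge0$ and a target $\delta\in(0,1)$. The optimal privacy curve of a mechanism $\mathcal M$ is

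$$\delta_{\mathcal M}(\varepsilon)=\sup_{D\sim D'}\sup_E\big(\Pr[\mathcal M(D)\in E]-e^\varepsilon\Pr[\mathcal M(D')\in E]\big),$$

where $D\sim D'$ are adjacent datasets. Thus $\mathcal M$ is $(\varepsilon,\delta)$-DP iff $\delta_{\mathcal M}(\varepsilon)\le\delta$. We write $d(p,q)$ for the KL divergence between Bernoulli laws, and we set $\delta/0=\infty$.

**Definition 1 (Estimator and verifier).** An *estimator* of $\mathcal M$ is a law $F$ on $[0,B]$ whose mean $\mu$ is at least $\delta_{\mathcal M}(\varepsilon)$. We write $V$ for its variance.

A *verifier* knows $\delta$ and $B$, and takes i.i.d. draws from $F$ using randomness independent of the dataset and the mechanism. We write $N$ for its number of draws and $a(F)$ for its acceptance probability. EVR outputs $\mathcal M(D)$ on acceptance and a special symbol $\bot$ otherwise. Running forever counts as $\bot$.

The verifier is *sound* if EVR is $(\varepsilon,\delta)$-DP for every mechanism and every estimator of it.

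The standard estimator is $X=(1-e^{\varepsilon-Y})_+$, where $Y$ is the privacy loss random variable of a dominating pair. It has $B=1$. Importance sampling gives other estimators, and Corollary 4 covers unbounded ones.

**The existing guarantee.** Our $\delta$ is the final parameter $\delta^{\rm est}/\tau$ of [1]. Theorem 9 of [1] proves soundness under the false positive condition

$$a(F)\le\delta\quad\text{whenever }\mu>\delta.\tag{FP}$$

Given $\mathbb E X^2\le\nu$, their verifier meets (FP) using $2\nu\Delta^{-2}\ln(1/\delta)$ draws, where $\Delta$ is an offset. To accept mechanisms with $\mu\le(1-\gamma)\delta$, they recommend $\Delta=0.4\gamma\delta$. This gives

$$12.5\,\frac{\nu\ln(1/\delta)}{\gamma^2\delta^2}\tag{1}$$

draws. Their bound on the false negative rate is stated informally.

## 3 Estimate-Verify-Release: the Exact Guarantee

**Theorem 2.**

(a) Let $\mathcal M_0,\dots,\mathcal M_K$ be mechanisms. Let the index $J$ be computed from randomness $W$ that is independent of the dataset and of the mechanisms' coins. Releasing $(W,\mathcal M_J(D))$ is $(\varepsilon,\mathbb E[\delta_{\mathcal M_J}(\varepsilon)])$-DP.

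(b) The optimal privacy curve of EVR equals $a(F)\,\delta_{\mathcal M}(\varepsilon)$.

(c) A verifier is sound iff $a(F)\min\{\mu,1\}\le\delta$ for every $F$.

The proof is in Appendix B. Condition (FP) implies the condition in (c), so the theorem of [1] is a special case. By (a), the verifier's entire transcript may be published.

The following intuition explains the savings. Distinguishing $(1-\gamma)\delta$ from $(1+\gamma)\delta$ has a cost proportional to $1/\gamma^2$. The second case needs to be rejected only about a $\gamma$ fraction of the time, so only that fraction of runs needs to be long.

## 4 Queue-Based Verifier of Differential Privacy

### 4.1 Constructing the Verifier

Consider a single-server queue with interarrival times drawn from $F$ and service time $\delta$. In the long run, the server is busy a $\min\{1,\delta/\mu\}$ fraction of the time. This is the acceptance probability we want.

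The subroutine Walk below decides whether the server is busy at a stationary time. It starts from the time $A$ since the last arrival, which has density $\Pr[X>u]/\mu$, and looks backward. Sampling $A$ by rejection costs $B/\mu$ draws, which is too many when $\mu\ll\delta$. We therefore allow an early acceptance, and compensate for it by running Walk twice.

**Algorithm 1: Queue verifier with barrier $H\in[B,\infty]$**

```
Walk(A):  Z ← A − δ
          while 0 < Z ≤ H:  draw X ~ F;  Z ← Z + X − δ
          return True if Z ≤ 0, and False otherwise

1. repeat:  U ~ Unif[−δ, B];  if U < 0, accept;  draw X ~ F;  until U < X
2. if Walk(U) is False, reject
3. repeat:  U ~ Unif[0, B];  draw X ~ F;  until U < X
4. accept if Walk(U) is True, and reject otherwise
```

### 4.2 Guaranteeing Privacy and Utility

**Theorem 3 (Main).** For every law $F$ on $[0,B]$ and every $H\in[B,\infty]$, Algorithm 1 has the following properties.

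(i) *Privacy.* We have $a(F)\le\min\{1,\delta/\mu\}$, with equality if $H=\infty$. In particular, the verifier is sound.

(ii) *Cost on private inputs.* If $\mu=(1-\gamma)\delta$ with $\gamma\in(0,1]$, then

$$\mathbb E N\le\frac1{2-\gamma}\left(\frac{2B}{\delta}+\frac V{\gamma\delta^2}\right).$$

(iii) *False negatives.* For the same inputs,

$$1-a(F)\le\exp\left(-\frac{H-B}{V/(2\gamma\delta)+B/3}\right)\le\exp\left(-\frac{2\gamma(H-B)}B\right).$$

(iv) *Cost on all inputs.* $\mathbb E N\le 2(B+H)/(\delta+\mu)$.

Part (i) is proved in Appendix B and the other parts in Appendix C.

With $H=\infty$ there is no parameter to tune, and no sound verifier accepts any $F$ with $\mu\le1$ more often. However, this version may run forever when $\mu>\delta$.

A finite barrier removes that problem. Take $H=B+B\ln(1/\beta)/(2\gamma)$. Every input with $\mu\le(1-\gamma)\delta$ is then rejected with probability at most $\beta$, and (ii) still holds. On every input, the expected cost is at most

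$$\left(4+\frac{\ln(1/\beta)}{\gamma}\right)\frac B\delta.\tag{2}$$

Part (ii) involves the true variance, which the algorithm never sees. For bounded estimators, the analytic moment bounds developed in [1] are therefore unnecessary. For unbounded estimators, such a bound can be used as follows.

**Corollary 4 (Second-moment assumption).** Let $X\ge0$ satisfy $\mathbb EX=\mu\ge\delta_{\mathcal M}(\varepsilon)$ and $\mathbb EX^2\le\nu$, where $\nu\ge\delta^2$. For $\gamma,\beta\in(0,1)$, set

$$B=\frac{\nu}{\gamma\delta},\qquad H=B\left(1+\tfrac43\ln(1/\beta)\right).$$

Run Algorithm 1 on $X'=\min\{X,B/2\}+\gamma\delta/2$. Then EVR is $(\varepsilon,\delta)$-DP, and

$$\mathbb EN\le\left(4+\tfrac83\ln(1/\beta)\right)\frac{\nu}{\gamma\delta^2}.$$

If $\mu\le(1-\gamma)\delta$, then the rejection probability is at most $\beta$ and $\mathbb EN\le4\nu/(\gamma\delta^2)$.

With $\beta=\delta$, this improves (1) by a factor of order $1/\gamma$ on all inputs. On the inputs that should be accepted, the factor is of order $\ln(1/\delta)/\gamma$.

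**Remark 5 (Variants).** Each of the following is immediate from Theorems 2 and 3.

- *Deadlines.* Rejecting after a timeout only lowers $a(F)$, so it preserves privacy.
- *Two adjacency directions.* Suppose $\delta_{\mathcal M}(\varepsilon)\le\max\{\mu^+,\mu^-\}$ for two estimators. Run the verifier on each, and release if both accept. There is no union bound to pay.
- *Fallback.* To replace $\bot$ by a mechanism known to be $(\varepsilon,\delta_0)$-DP, run the verifier with target $\delta-\delta_0$.

### 4.3 Optimality

**Theorem 6.** Let $\delta\le1/3$, and let $F$ have mean $(1-\gamma)\delta$ with $\gamma\in(0,1]$. Every sound verifier satisfies the following.

(a) If $a(F)=1$, then

$$\mathbb E_FN+1\ge\max\left\{\frac{\ln(1+\gamma)}{\gamma}\cdot\frac{V}{2\gamma\delta^2},\ \frac B{e\delta}\right\}.$$

(b) If $a(F)\ge1-\beta$ with $0<\beta\le\gamma/6$, then some law $G$ on $[0,B]$ has

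$$\mathbb E_GN\ge\frac1{1+\gamma}\left(\frac V{2\gamma\delta^2}-1\right)\ln\frac{\gamma}{6\beta}.$$

(c) If the verifier obeys (FP) and $a(F)\ge1-\beta\ge\delta$, then

$$\mathbb E_FN\ge\left(\frac{2V}{\gamma^2\delta^2}-\frac2\gamma\right)d(1-\beta,\delta).$$

The proof is in Appendix D.

By (a), the bound of Theorem 3(ii) is at most $(2e+2/\ln2)(\mathbb E_FN+1)<9(\mathbb E_FN+1)$. This holds even against a sound verifier designed for that particular $F$. If $F$ is fixed with $V>0$ and $\delta\downarrow\mu$, the upper and lower bounds are both asymptotic to $V/(2\gamma\delta^2)$.

By (b), the cost (2) is optimal up to a constant when $\gamma\le1/2$, $B\ge6\delta$ and $\beta\le\gamma^2/36$. To see this, take $F$ supported on $\{0,B\}$.

Finally, $d(1-\beta,\delta)\ge(1-\beta)\ln(1/\delta)-\ln2$. So (c) shows that our gain cannot be obtained from the theorem of [1] by using better concentration bounds or sequential tests.

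## 5 Monte Carlo Calibration of Differential Privacy

Often no good candidate is known in advance, and the noise level must itself be chosen from samples. Dong and Ganesh [4] do this by verifying candidates with confidence bounds. Under (FP), verifying a candidate within relative distance $\eta$ of the target incurs the $1/\eta^2$ cost of Theorem 6(c). Theorem 2(a) allows a cheaper procedure.

Let $\mathcal M_0,\dots,\mathcal M_K$ have estimators $F_j$ on $[0,B]$ with means $\mu_j$. In applications, a larger index means less noise. Suppose $\mathcal M_0$ is known to be $(\varepsilon,\delta_0)$-DP with $\delta_0<\delta$, and put $b=\delta-\delta_0$.

**Algorithm 2: Up-and-down calibration with $T$ steps**

```
J ← 0
repeat T times:
    U ~ Unif[0, B + b]
    if U > B:  J ← min(J + 1, K)
    else:      draw X ~ F_J;  if U < X, J ← max(J − 1, 0)
release M_J(D)
```

**Theorem 7.**

(i) For every $T$ and all estimators, Algorithm 2 is $(\varepsilon,\delta)$-DP.

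(ii) Let $\eta\in(0,1/3]$ and $\kappa\in(0,1]$. Suppose $0<\mu_0\le b$, $\mu_K\ge eb$, and $e^{\kappa\eta}\le\mu_{j+1}/\mu_j\le e^\eta$ for all $j<K$. If

$$T\ge\frac{2(B+b)}{\kappa\eta b}\ln\frac{b}{\kappa\eta\mu_0},$$

then $\mathbb E[b/\mu_J]\le1+3\eta$. If also $\delta_0\le\eta\delta$, then $\mathbb E[\delta/\mu_J]\le1+6\eta$.

(iii) Let $B=1$, $\delta\le1/16$, $\eta\le1/100$ and $\delta_0=\eta\delta$. Suppose a sample-based selection procedure is $(\varepsilon,\delta)$-DP and achieves $\mathbb E[\delta/\mu_J]\le1+6\eta$ on every family as in (ii). Then it needs $\Omega(1/(\eta\delta))$ expected draws on a family for which (ii) requires only $T=O(\ln(1/\eta)/(\eta\delta))$.

The proof is in Appendix E. Privacy requires no ordering or regularity of the $\mu_j$.

To interpret (ii), suppose candidate $j$ has error $c(1/\mu_j)$ for a concave increasing function $c$, such as the logarithm. By Jensen's inequality, the expected error is at most $c((1+6\eta)/\delta)$. This is the error of a mechanism calibrated exactly to $\delta/(1+6\eta)$.

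## 6 Numerical Comparison

The table evaluates our bounds for $\delta=\beta=10^{-5}$, $B=1$ and Bernoulli samples of mean $(1-\gamma)\delta$. The entries are expected numbers of draws computed from the formulas. They are not simulation results.

| Bound | $\gamma=0.1$ | $\gamma=0.01$ | $\gamma=0.001$ |
|---|---|---|---|
| Any verifier obeying (FP), Thm 6(c) | $\ge2.0\cdot10^8$ | $\ge2.2\cdot10^{10}$ | $\ge2.3\cdot10^{12}$ |
| Algorithm 1, Thm 3(ii) | $\le5.8\cdot10^5$ | $\le5.08\cdot10^6$ | $\le5.01\cdot10^7$ |
| Any sound verifier with $a(F)=1$, Thm 6(a) | $\ge4.2\cdot10^5$ | $\ge4.92\cdot10^6$ | $\ge4.99\cdot10^7$ |
| Algorithm 1 on its worst input, (2) | $\le1.2\cdot10^7$ | $\le1.2\cdot10^8$ | $\le1.2\cdot10^9$ |

At $\gamma=0.01$, Algorithm 1 uses over 4,000 times fewer draws than any verifier obeying (FP). It is within 4% of the lower bound in the third row.

## 7 Conclusion & Limitations

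EVR can be run at its exact privacy boundary, with an expected cost that is linear in $1/\gamma$ and optimal for each estimator.

**Limitations.** As in [1], the guarantee averages over the verifier's coins, and our algorithms rely on this averaging more heavily. For example, a mechanism with $\mu=2\delta$ may be released half the time. Rerunning a rejected verification therefore consumes additional $\delta$. A user who needs confidence $1-\delta$ about the accepted mechanism itself must pay the cost in Theorem 6(c).

Our lower bounds concern verifiers that see only draws of the estimator. Methods that exploit a mechanism's structure can avoid them. For calibration, a logarithmic gap remains between the upper and lower bounds.

## Appendix A: Extended Related Work

**Privacy accounting.** The closest works are [1] and the calibration procedure of [4]. Theorem 2(a) is the standard convexity of the hockey-stick divergence; see [9]. A remark in the utility appendix of [1] already weights the false positive rate by an a priori upper bound on the privacy curve. We weight it by the unknown $\mu$. Importance sampling [1, 3] and faster implementations [5, 6] improve the estimator or the cost per draw, and can be combined with our verifier. Sampling-free accountants [7, 8] use the structure of specific mechanisms.

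**Queues and Bernoulli factories.** The utilization formula and the time-reversal argument in Lemma 8 are classical in queueing theory [10]. The mean bound in Lemma 9 is Kingman's [11]. We include proofs of both. Algorithm 1 is a form of Bernoulli factory that is allowed not to halt. A cost inversely proportional to a gap is known for linear factories [12], and line 1 adapts the two-coin race of [13]. Our contribution is to assemble these tools into a verifier with exact acceptance probability and to prove its instance optimality.

**Sequential testing.** Power-one tests [15] impose one error level on the whole null hypothesis, as (FP) does. Our permitted error varies with the size of the violation. Our lower bounds use the standard change-of-measure argument [14].

**Risk control.** The chain in Algorithm 2 is an up-and-down design from quantile estimation [16, 17]. Controlling a risk in expectation is the idea behind conformal risk control [18], and tracking it by a drifting parameter appears in [19]. The basic guarantee of [18] assumes that each sampled loss is monotone in the parameter. Theorem 7(i) needs no monotonicity.

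## Appendix B: Proofs for Privacy

**Proof of Theorem 2.** (a) Condition on $W$, apply the privacy inequality for $\mathcal M_J$, and take expectations.

(b) Write $a=a(F)$. For any event $E$, the difference $\Pr[\mathrm{EVR}(D)\in E]-e^\varepsilon\Pr[\mathrm{EVR}(D')\in E]$ equals

$$a\big(\Pr[\mathcal M(D)\in E]-e^\varepsilon\Pr[\mathcal M(D')\in E]\big)-(1-a)(e^\varepsilon-1)\mathbf 1\{\bot\in E\}.$$

Removing $\bot$ from $E$ does not decrease this expression. Taking the supremum gives the claim.

(c) Sufficiency follows from (b), since $\delta_{\mathcal M}(\varepsilon)\le\min\{\mu,1\}$. For necessity, let $\mathcal L_p$ output the dataset with probability $p$ and a fixed symbol otherwise. Then $\delta_{\mathcal L_p}(\varepsilon)=p$. Any $F$ is an estimator of $\mathcal L_{\min\{\mu,1\}}$, so (b) applies. ∎

We now analyze Walk. Assume $\mu>0$. Let $X_0,X_1,\dots$ be i.i.d. from $F$, and define

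$$\xi_i=X_i-\delta,\qquad S_n=\sum_{i=1}^n\xi_i,\qquad M_n=\max_{0\le k\le n}S_k,\qquad M=\sup_nM_n.$$

Let $A$ be independent of the $X_i$, with density $\Pr[X_0>u]/\mu$ on $u>0$. Put $Z_n=A-\delta+S_n$ and $\zeta=\inf\{n\ge0:Z_n\le0\}$.

**Lemma 8.** For every $n\ge0$ and every Borel set $I\subseteq(0,\infty)$,

$$\mu\Pr[\zeta>n,\ Z_n\in I]=\int_I\Pr[M_n\le z<M_{n+1}]\,dz.$$

Consequently, $\Pr[\zeta<\infty]=\min\{1,\delta/\mu\}$.

*Proof.* Condition on $\xi_1,\dots,\xi_n$. We have $Z_n=z$ iff $A=z+\delta-S_n$, and in that case $Z_k=z-(S_n-S_k)$. So $\zeta>n$ means that $S_n-S_k<z$ for all $0\le k\le n$.

The constraint for $k=0$ makes $z+\delta-S_n$ positive. The density of $A$ at this point is $\Pr[\xi_0>z-S_n\mid S_n]/\mu$. The left side of the identity is therefore

$$\int_I\Pr\Big[\xi_0+S_n>z,\ \max_{0\le k\le n}(S_n-S_k)<z\Big]dz.$$

The vector $(\xi_n,\dots,\xi_1,\xi_0)$ has the same law as $(\xi_1,\dots,\xi_{n+1})$. Hence the integrand equals $\Pr[S_{n+1}>z,\ M_n<z]$. This equals $\Pr[M_n\le z<M_{n+1}]$, except at the countably many atoms of $M_n$.

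Taking $I=(0,\infty)$ gives $\mu\Pr[\zeta>n]=\mathbb EM_{n+1}-\mathbb EM_n$. Averaging over $n$ gives

$$\mu\Pr[\zeta=\infty]=\lim_n\frac{\mathbb EM_n}{n}=(\mu-\delta)_+.$$

The last step uses the strong law of large numbers and $0\le M_n/n\le B$. ∎

**Proof of Theorem 3(i).** A round of line 1 accepts with probability $\delta/(B+\delta)$. It exits to line 2 with probability $\mu/(B+\delta)$. So line 1 eventually accepts with probability $\delta/(\delta+\mu)$, which settles the case $\mu=0$.

Let $\mu>0$. On exit from line 1 or line 3, $U$ has density proportional to $\Pr[X>u]$ on $u>0$, so it is distributed as $A$. The two walks use fresh randomness. If $p$ is the probability that $\mathrm{Walk}(A)$ returns True, then

$$a(F)=\frac{\delta+\mu p^2}{\delta+\mu}.\tag{3}$$

Returning True requires $\zeta<\infty$, and the two events coincide when $H=\infty$. By Lemma 8, $p\le\min\{1,\delta/\mu\}$, with equality when $H=\infty$. Substituting $p=1$ in (3) gives $1$, and substituting $p=\delta/\mu$ gives $\delta/\mu$. Soundness follows from Theorem 2(c). ∎

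## Appendix C: Proofs for Sample Complexity and Utility

**Lemma 9.** Suppose $g=\delta-\mu>0$, and define $\theta$ by $1/\theta=V/(2g)+B/3$. Then $\Pr[M>z]\le e^{-\theta z}$ for $z\ge0$, and $\mathbb EM\le V/(2g)$.

*Proof.* If $V=0$, then $M=0$. Otherwise $\theta B<3$. Since $X-\mu\le B$, Bernstein's moment generating function bound [20, Chapter 2] gives

$$\ln\mathbb Ee^{\theta(X-\mu)}\le\frac{\theta^2V}{2(1-\theta B/3)}=\theta g.$$

Thus $e^{\theta S_n}$ is a nonnegative supermartingale, and the maximal inequality gives the tail bound. In particular, $\mathbb EM^2<\infty$.

For the mean, note that $(M+\xi_0)_+$ has the same law as $M$. Put $R=(-M-\xi_0)_+$. Comparing first moments gives $\mathbb ER=g$. Comparing second moments gives

$$\mathbb EM^2+\mathbb ER^2=\mathbb E(M+\xi_0)^2=\mathbb EM^2-2g\,\mathbb EM+V+g^2.$$

Since $\mathbb ER^2\ge g^2$, we obtain $2g\,\mathbb EM\le V$. ∎

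**Proof of Theorem 3(ii)–(iv).** Line 1 has $(B+\delta)/(\delta+\mu)$ rounds in expectation, and each round draws with probability $B/(B+\delta)$. Its expected cost is therefore $B/(\delta+\mu)$. If $\mu=0$, line 1 always accepts and all claims follow. Assume $\mu>0$.

Walk makes its $(n+1)$-st draw only if $\zeta>n$ and $Z_n\le H$. For $z>0$, the events $\{M_n\le z<M_{n+1}\}$ partition $\{M>z\}$. By Lemma 8, the expected cost $L$ of one walk satisfies

$$\mu L\le\int_0^H\Pr[M>z]\,dz=\mathbb E\min\{M,H\}.$$

Line 2 is reached with probability $\mu/(\delta+\mu)$, and line 3 costs $B/\mu$ in expectation. Hence

$$\mathbb EN\le\frac B{\delta+\mu}+\frac\mu{\delta+\mu}\left(\frac B\mu+2L\right)\le\frac{2B+2\,\mathbb E\min\{M,H\}}{\delta+\mu}.$$

Bounding the minimum by $H$ proves (iv). Bounding it by $M$ and applying Lemma 9 with $g=\gamma\delta$ proves (ii).

For (iii), note that $\zeta<\infty$ almost surely. A walk returns False only if some $Z_n$ exceeds $H$. Since $A\le B$, this forces $M>H-B$. By (3), $\mu\le\delta$ and Lemma 9,

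$$1-a(F)=\frac{\mu(1-p^2)}{\delta+\mu}\le1-p\le e^{-\theta(H-B)}.$$

Finally, $V\le B\mu$ gives $1/\theta\le B(1-\gamma)/(2\gamma)+B/3\le B/(2\gamma)$. ∎

**Proof of Corollary 4.** For $x\ge0$, we have $0\le x-\min\{x,B/2\}\le x^2/(2B)$. Also $\nu/(2B)=\gamma\delta/2$. The mean $\mu'$ of $X'$ therefore satisfies

$$\mu\le\mu'\le\mu+\gamma\delta/2.$$

Since $\nu\ge\delta^2$, we have $\gamma\delta\le B$, so $X'\in[0,B]$. Its variance is at most $\nu$. Parts (i) and (iv) of Theorem 3 give privacy and the general cost bound.

If $\mu\le(1-\gamma)\delta$, then $\delta-\mu'\ge\gamma\delta/2$. Part (ii) gives $\mathbb EN\le2B/\delta+2\nu/(\gamma\delta^2)=4\nu/(\gamma\delta^2)$. The denominator in the first bound of part (iii) is at most $4B/3$, so the rejection probability is at most $\beta$. ∎

## Appendix D: Proofs for Lower Bounds

**Lemma 10.** For any verifier and any laws $F,G$ with $0<\mathrm{KL}(F\|G)<\infty$,

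$$\mathbb E_FN\cdot\mathrm{KL}(F\|G)\ge d(a(F),a(G)).$$

*Proof.* Stop the verifier after at most $n$ draws. By the chain rule, the KL divergence between its transcripts under $F$ and $G$ is $\mathbb E_F[\min\{N,n\}]\,\mathrm{KL}(F\|G)$. Apply data processing to the event of accepting within $n$ draws. Then let $n\to\infty$, using lower semicontinuity of $d$. ∎

**Lemma 11.** Let $s>0$ satisfy $s\mu<V$. There is a law $G_s$ on $[0,B]$ with mean $\mu+s$ such that $\mathrm{KL}(F\|G_s)$ and $\mathrm{KL}(G_s\|F)$ are both at most $s^2/(2(V-s\mu))$.

*Proof.* Put $u(x)=s(x-\mu)/V$ and $c=s\mu/V<1$. Then $u\ge-c$, $\mathbb E_Fu=0$ and $\mathbb E_Fu^2=s^2/V$. So $dG_s=(1+u)\,dF$ defines a law with mean $\mu+s$. The two divergences are

$$\mathbb E_F[u-\ln(1+u)]\qquad\text{and}\qquad\mathbb E_F[(1+u)\ln(1+u)-u].$$

Both integrands vanish at $u=0$. For $u\ge-c$, their derivatives are at most $|u|/(1-c)$ in absolute value. Each integrand is therefore at most $u^2/(2(1-c))$. ∎

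**Proof of Theorem 6.** We use two facts about $d$. It satisfies $d(p,q)=d(1-p,1-q)$, and it increases as its arguments move apart.

Take $s=2\gamma\delta$. If $V\le s\mu$, then $V/(2\gamma\delta^2)\le1$, so the first bound in (a) and the bound in (b) are trivial. Otherwise let $G=G_s$, which has mean $(1+\gamma)\delta\le1$. Soundness gives $a(G)\le1/(1+\gamma)$. By Lemma 11, both divergences between $F$ and $G$ are at most $1/\Lambda$, where

$$\Lambda=\frac{V-2\gamma\delta\mu}{2\gamma^2\delta^2}\ge\frac1\gamma\left(\frac V{2\gamma\delta^2}-1\right).$$

(a) Lemma 10 gives $\mathbb E_FN\ge\Lambda\ln(1+\gamma)$. Since $\ln(1+\gamma)\le\gamma$, the first bound follows.

The second bound is trivial unless $B>e\delta$. In that case, let $G'$ be the mixture of $F$ with a point mass at $B$ of weight $w=(e\delta-\mu)/(B-\mu)\le e\delta/B$. Its mean is $e\delta\le1$, so $a(G')\le1/e$. Moreover,

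$$\mathrm{KL}(F\|G')\le-\ln(1-w)\le\frac{e\delta}{B-e\delta}.$$

Since $d(1,1/e)=1$, Lemma 10 gives $\mathbb E_FN\ge B/(e\delta)-1$.

(b) Put $y=\gamma/(1+\gamma)$, so that $1-a(G)\ge y\ge\beta\ge1-a(F)$. Lemma 10 with the two laws exchanged gives $\mathbb E_GN\ge\Lambda\,d(y,\beta)$. The claim follows from

$$d(y,\beta)\ge y\ln\frac y\beta+(1-y)\ln(1-y)\ge y\ln\frac y{e\beta}\ge y\ln\frac\gamma{6\beta}.$$

(c) The claim is trivial unless $V>\gamma\delta^2$. In that case, Lemma 11 applies to every $s$ slightly larger than $\gamma\delta$. The mean of $G_s$ exceeds $\delta$, so (FP) gives $a(G_s)\le\delta$. Lemma 10 yields

$$\mathbb E_FN\ge\frac{2(V-s\mu)}{s^2}\,d(1-\beta,\delta).$$

Let $s\downarrow\gamma\delta$ and use $\mu\le\delta$. ∎

## Appendix E: Proofs for Calibration

Let $J_t$ be the index after $t$ steps. For $u\in[0,B+b]$, define

$$\Phi_u(j)=\begin{cases}\min\{j+1,K\}&\text{if }u>B,\\ \max\{j-1,0\}&\text{if }u<\mu_j,\\ j&\text{otherwise.}\end{cases}$$

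Applying $\Phi_U$ with uniform $U$ gives the transition law of Algorithm 2.

Each map $\Phi_u$ is nondecreasing, whatever the $\mu_j$ are. If $u>B$, all indices move up or stay at $K$. If $u\le B$, no index moves up and each drops by at most one, so two indices cannot cross.

**Proof of Theorem 7(i).** Let $\Psi$ be the composition of $T$ independent copies of $\Phi_U$, and let $U'$ be a further independent uniform variable. Then $J_T$ has the law of $\Psi(0)$, and $J_{T+1}$ has the law of $\Psi(\Phi_{U'}(0))\ge\Psi(0)$. Hence

$$0\le(B+b)\,\mathbb E[J_{T+1}-J_T]=b\Pr[J_T<K]-\mathbb E[\mu_{J_T}\mathbf 1\{J_T>0\}].$$

It follows that $\mathbb E[\delta_{\mathcal M_{J_T}}(\varepsilon)]\le\delta_0+b=\delta$. Theorem 2(a) completes the proof. ∎

**Proof of Theorem 7(ii).**

*The stationary law.* The chain has a stationary law $\pi$ satisfying $\pi_{j+1}=\pi_jb/\mu_{j+1}$. Using $\mu_{j+1}\le e^\eta\mu_j$ and $\mu_K\ge eb$,

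$$\sum_j\pi_j\frac b{\mu_j}\le e^\eta\sum_{j<K}\pi_{j+1}+\frac{\pi_K}e\le e^\eta+\frac{\pi_K}e.$$

The assumptions give $K\ge r:=\lceil1/\eta\rceil$ and $\ln(\mu_{K-i}/b)\ge1-i\eta$. Therefore

$$\pi_K\le\frac{\pi_K}{\pi_{K-r}}\le\exp\Big(-\sum_{i=0}^{r-1}(1-i\eta)\Big)\le e^{-1/(2\eta)}\le\eta.$$

*Convergence.* Let $f(j)=\sum_{i=1}^jb/\mu_i$. The expected one-step change of $f$ from state $j$ is $b\psi(j)/(B+b)$, where

$$\psi(j)=\mathbf 1\{j<K\}\frac b{\mu_{j+1}}-\mathbf 1\{j>0\}.$$

Put $q=1-e^{-\kappa\eta}\ge\kappa\eta/2$. For $1\le j\le K$,

$$\psi(j)-\psi(j-1)\le-q\,\frac b{\mu_j}=-q\,\big(f(j)-f(j-1)\big).$$

Start a second chain from $J'_0\sim\pi$, and drive both chains with the same maps $\Phi_U$. Then $J'_t\ge J_t$ for all $t$. Let $D_t=\mathbb E[f(J'_t)-f(J_t)]$. Summing the last inequality over $J_t<j\le J'_t$ gives

$$D_{t+1}\le\left(1-\frac{qb}{B+b}\right)D_t.$$

Also,

$$D_0\le f(K)\le\frac b{\mu_0}\sum_{i\ge1}e^{-i\kappa\eta}\le\frac b{\kappa\eta\mu_0}.$$

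The assumption on $T$ therefore gives $D_T\le1$.

*Conclusion.* For each $j\ge1$, we have $b/\mu_{j-1}-b/\mu_j\le(e^\eta-1)(f(j)-f(j-1))$. Summing over $J_T<j\le J'_T$ and using $e^\eta-1\le1.2\eta$,

$$\mathbb E\frac b{\mu_{J_T}}\le e^\eta+\frac\eta e+(e^\eta-1)D_T\le1+3\eta.$$

If $\delta_0\le\eta\delta$, then $\mathbb E[\delta/\mu_{J_T}]\le(1+3\eta)/(1-\eta)\le1+6\eta$. ∎

**Proof of Theorem 7(iii).** Set $s_1=\ln(1/\eta)$, $s_2=s_1+10\sqrt\eta$ and $K=\lceil(s_2+1)/\eta\rceil$. For $s\in\{s_1,s_2\}$, take the mechanisms $\mathcal L_{\mu_j}$ from Appendix B, with $\mu_j=\delta e^{\eta j-s}$ and Bernoulli estimators. Both families satisfy the assumptions of (ii) with $\kappa=1$. In both, $\mu_0=\Theta(\eta\delta)$ and every $\mu_j$ is at most $8\delta\le1/2$.

The selected mechanism reveals the dataset with overall probability $\mathbb E\mu_J$, so privacy forces $\mathbb E\mu_J\le\delta$. Put $Z=\eta J-s$. Then $\mathbb Ee^Z\le1$ and $\mathbb Ee^{-Z}\le1+6\eta$, so

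$$\mathbb EZ^2\le\mathbb E[e^Z+e^{-Z}-2]\le6\eta.$$

By Markov's inequality, the event $\{\eta J<s_1+5\sqrt\eta\}$ has probability at least $3/4$ under $s_1$ and at most $1/4$ under $s_2$.

For each candidate, the means $p$ under $s_1$ and $p'$ under $s_2$ satisfy $0\le p-p'\le20\sqrt\eta\,p'$. Hence

$$d(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le6400\,\eta\delta.$$

The chain rule and data processing, as in Lemma 10, give $\mathbb EN\ge d(3/4,1/4)/(6400\,\eta\delta)$ under $s_1$. ∎
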